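\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\vep}{\varepsilon}
\newcommand{\xmax}{x_{\max}}
\newcommand{\bmax}{b_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Logarithmic Regret for\\ Exploration-Free Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bastani, Bayati, and Khosravi showed that a two-armed linear contextual bandit can be learned without exploration: under covariate diversity and a margin condition, greedy least squares has logarithmic regret. Their proof combines a matrix Chernoff inequality, a martingale tail bound, and a peeling argument. We give a self-contained proof that uses none of these. The Sherman--Morrison formula turns covariate diversity into a one-step inequality for a regularized inverse Gram matrix, and the regret bound follows by telescoping. The argument applies to the unmodified algorithm and recovers the original theorem with its explicit constants. It also needs only bounded noise variance, and it reduces the coefficient of $\log T$ by a factor of order at least $d(\log d)^{3/2}$ in dimension $d$.
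\end{abstract}

\section{Introduction}

A clinic that matches treatments to patients, or a platform that matches offers to customers, learns only about the decisions it actually makes. The linear contextual bandit is a standard model of this situation. An individual with covariates $X_t\in\R^d$ arrives in period $t$, the decision-maker selects an arm $i$, and the reward is a noisy observation of $X_t^\top\beta_i$, where $\beta_i$ is unknown.

The most natural policy fits each $\beta_i$ by ordinary least squares (OLS) and selects the arm with the highest fitted reward. This greedy policy can abandon a good arm forever, which is why most bandit algorithms explore. However, \citet{BBK} proved that with two arms, enough variation in the contexts makes exploration unnecessary. Their main theorem bounds the regret of the greedy policy over $T$ periods by $\cO(\log T)$ under a condition they call \emph{covariate diversity}.

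Their proof has three steps. The matrix Chernoff inequality for adapted sequences \citep{tropp} shows that the smallest eigenvalue of each arm's Gram matrix grows linearly with high probability. On that event, a martingale tail bound in each coordinate controls the OLS error. Finally, peeling over the size of the reward gap converts these tail bounds into regret. A second-moment calculation can shorten the last two steps, but it still relies on the first.

In this paper, we remove the first step as well. Regret depends on the \emph{sum} of the squared estimation errors, so there is no need to prove a convergence rate in each period. Squared prediction errors of least squares are classically summed by telescoping, whatever the design. Covariate diversity says that an estimation error in any direction appears, on average, as a prediction error on the next observation. The same telescoping therefore sums the estimation errors.

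\subsection{Related Literature}

The model, with its margin condition, was studied by \citet{GZ}, who obtained logarithmic regret by forced sampling and proved a lower bound of the same order in $T$. \citet{BB} extended that algorithm to many arms and to high dimension.

\paragraph{Greedy Algorithms.} The closest work is \citet{BBK}, from which we take the algorithm, the assumptions, and the theorem to be proved. \citet{kannan}, \citet{sivakumar}, and \citet{KO} analyze greedy policies under other context models. They too pass through high-probability eigenvalue bounds for the empirical Gram matrix. In preference learning, \citet{lee} combine feature diversity with expected elliptical potentials; there, one player samples from a fixed coverage policy, and the analysis uses martingale concentration. We know of no earlier proof of the theorem of \citet{BBK} that avoids concentration inequalities.

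\paragraph{Recursive Least Squares.} Our tools are classical. The recursion for the quadratic form $Q_t$ in Lemma~\ref{lem:sums}, and the bound on its noise term by a log-determinant, go back to \citet{LW}. See \citet{wei} for cumulative prediction error, and \citet{vovk} and \citet{AW} for online regression. In the bandit literature, the log-determinant bound is known as the elliptical potential lemma \citep{abbasi}. The trace of an inverse matrix serves as a potential in the analysis of Kalman filters under conditional excitation \citep{guo}, and in the barrier method of \citet{BSS}, which \citet{SV} and \citet{yaskov} apply to sample covariance matrices.

\paragraph{Margin Condition.} Lemma~\ref{lem:margin} is the standard comparison between excess risk and uniform estimation error for plug-in classifiers \citep{AT}, written for two arms.

\subsection{Main Contributions and Organization of the Paper}

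Our contribution is to show that one matrix inequality (Lemma~\ref{lem:drift}) controls both sources of regret: the noise in the estimates, and the periods in which OLS is undefined or unstable. In \S\ref{sec:problem}, we state the model. In \S\ref{sec:greedy}, we state our bound (Theorem~\ref{thm:main}), check that it implies the original one (Corollary~\ref{cor:BBK}), and prove it. Beyond basic properties of conditional expectations and symmetric matrices, the proof uses only the formulas for the inverse and the determinant after a rank-one update.

\section{Problem Formulation}\label{sec:problem}

There are two arms, with unknown parameters $\beta_1,\beta_2\in\R^d$. In period $t\ge1$, the decision-maker sees a context $X_t$, selects an arm $\pi_t\in\{1,2\}$, and receives
\[
Y_t=X_t^\top\beta_{\pi_t}+\vep_{\pi_t,t}\,.
\]
Let $\cF_t$ be the $\sigma$-algebra generated by $(X_s,\pi_s,Y_s)_{s\le t}$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. Each $X_t$ is independent of $\cF_{t-1}$ and distributed as a fixed random vector $X$. For each arm $i$, the noise satisfies
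\begin{equation}\label{eq:noise}
\E[\vep_{i,t}\mid\cF_{t-1},X_t,\pi_t]=0\,,\qquad
\E[\vep_{i,t}^2\mid\cF_{t-1},X_t,\pi_t]\le\sigma^2\,.
\end{equation}
The regret in period $t$ and the cumulative expected regret are
\[
\rho_t=\max_{j\in\{1,2\}}X_t^\top\beta_j-X_t^\top\beta_{\pi_t}\,,\qquad
R_T=\sum_{t=1}^T\E[\rho_t]\,.
\]

\begin{remark}\label{rem:noise}
\citet{BBK} take the noise to be independent and $\sigma$-subgaussian, that is, $\E[e^{\tau\vep_{i,t}}]\le e^{\tau^2\sigma^2/2}$ for all real $\tau$.\footnote{Their Definition 1 is printed with $\tau>0$. Their proof uses zero mean and both tails, so we read it in the usual two-sided sense.} Expanding both sides at $\tau=0$ shows that such noise satisfies \eqref{eq:noise}.
\end{remark}

\paragraph{Additional Notation:} We write $\|\cdot\|$ for the Euclidean norm, $I$ for the $d\times d$ identity matrix, and $\I\{\cdot\}$ for an indicator. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

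\subsection{Assumptions}

The following are Assumptions 1--3 of \citet{BBK}, with positive constants $\xmax$, $\bmax$, $C_0$, and $\lambda_0$. The first fixes the scale of the problem.

\begin{assumption}[Parameter Set]\label{ass:bounded}
$\|X\|\le\xmax$ almost surely, and $\|\beta_1\|,\|\beta_2\|\le\bmax$.
\end{assumption}

The second limits how often the two arms are nearly tied.

\begin{assumption}[Margin Condition]\label{ass:margin}
$\P\big[0<|X^\top(\beta_1-\beta_2)|\le\kappa\big]\le C_0\kappa$ for every $\kappa>0$.
\end{assumption}

The third requires the contexts on either side of any hyperplane through the origin to carry information about every direction.

\begin{assumption}[Covariate Diversity]\label{ass:div}
$\E\big[XX^\top\I\{X^\top u\ge0\}\big]\succeq\lambda_0I$ for every $u\in\R^d$.
\end{assumption}

\section{Greedy Bandit}\label{sec:greedy}

\textbf{Notation.} Let $Z_{i,t}=X_t\,\I\{\pi_t=i\}$. The Gram matrix of arm $i$ after $t$ periods is $V_{i,t}=\sum_{s\le t}Z_{i,s}Z_{i,s}^\top$.

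\subsection{Algorithm}

The Greedy Bandit \citep[Algorithm 1]{BBK} selects in period $t$ the arm $i$ that maximizes $X_t^\top\hbeta_{i,t-1}$, with an independent fair coin deciding ties. Its estimates are
\[
\hbeta_{i,t}=
\begin{cases}
V_{i,t}^{-1}\sum_{s\le t}Z_{i,s}Y_s&\text{if $V_{i,t}$ is invertible,}\\
0&\text{otherwise.}
\end{cases}
\]

\subsection{Performance of Greedy Bandit with Covariate Diversity}

\begin{theorem}\label{thm:main}
Under \eqref{eq:noise} and Assumptions \ref{ass:bounded}--\ref{ass:div}, the Greedy Bandit satisfies, for all $d\ge1$ and $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le\frac{144\,C_0\xmax^2\sigma^2d}{\lambda_0}\log(1+T)+\frac{36\,\bmax\xmax^3d}{\lambda_0}\,.
\end{equation}
\end{theorem}

This contains the original theorem, whose constant $\bar C$ is finite only for $d\ge2$.

\begin{corollary}[{\citealp[Theorem 1]{BBK}}]\label{cor:BBK}
Let $d\ge2$, and set
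\begin{align*}
\bar C&=\frac13+\frac72(\log d)^{-1/2}+\frac{38}{3}(\log d)^{-1}+\frac{67}{4}(\log d)^{-3/2}\,,\\
A&=\frac{128\,C_0\bar C\xmax^4\sigma^2d(\log d)^{3/2}}{\lambda_0^2}\,.
\end{align*}
Under Assumptions \ref{ass:bounded}--\ref{ass:div} and independent $\sigma$-subgaussian noise, the Greedy Bandit satisfies, for all $T\ge3$,
\[
R_T\le A\log T+A+\bar C\left(\frac{160\,\bmax\xmax^3d}{\lambda_0}+2\xmax\bmax\right)=\cO(\log T)\,.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:BBK}]
Theorem~\ref{thm:main} applies by Remark~\ref{rem:noise}. Taking the trace in Assumption~\ref{ass:div} gives $\xmax^2/\lambda_0\ge d$. Since also $\bar C(\log d)^{3/2}\ge67/4$ and $\log(1+T)\le1+\log T$, the first term of \eqref{eq:main} is at most $A\log T+A$. For the second term, $36<160/3\le160\,\bar C$.
\end{proof}

\begin{remark}
The coefficient of the logarithm in \eqref{eq:main} is smaller than $A$ by a factor of order $(\xmax^2/\lambda_0)(\log d)^{3/2}\ge d(\log d)^{3/2}$. When $\xmax^2/\lambda_0=\cO(d)$ and $C_0,\sigma$ are fixed, it is $\cO(d^2)$ rather than $\cO(d^3(\log d)^{3/2})$. This removes the extra factor of $d$ that \citet{BBK} observe when comparing their bound with that of the forced-sampling OLS Bandit.
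\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Notation.} Dividing the contexts by $\xmax$ and multiplying the arm parameters by $\xmax$ leaves the rewards, the decisions, and $C_0$ unchanged. It replaces $\lambda_0$ by $\lambda_0/\xmax^2$ and $\bmax$ by $\bmax\xmax$. We may therefore assume that $\xmax=1$.

In Lemmas \ref{lem:drift}--\ref{lem:ols}, we fix an arm $i$ and abbreviate $Z_t=Z_{i,t}$ and $V_t=V_{i,t}$. Define
\[
P_t=(I+V_t)^{-1}\,,\qquad S_t=\sum_{s\le t}Z_s\vep_{i,s}\,,
\]
so that $P_0=I$ and $S_0=0$. The regularization in $P_t$ is a device of the analysis and does not enter the algorithm. All expectations below are finite, because $0\preceq P_t\preceq I$ and $S_t$ is square integrable.

\medskip\noindent
\textbf{Proof Strategy.} We show that $P_t$ decreases on average by a multiple of $P_t^2$. Telescoping then bounds the expected sums of $\tr(P_t^2)$ and of $\|P_tS_t\|^2$. The first sum limits the number of periods in which $V_t$ is nearly singular, and the second controls the OLS error in all other periods. Covariate diversity is used only in the first lemma.

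\begin{lemma}\label{lem:drift}
For every $t\ge1$,
\[
\E_{t-1}[P_t]\preceq P_{t-1}-\frac{\lambda_0}{4}P_{t-1}^2\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $j$ be the other arm. The vector $u=\hbeta_{i,t-1}-\hbeta_{j,t-1}$ is $\cF_{t-1}$-measurable, and whenever $X_t^\top u\ge0$, arm $i$ is selected with probability at least $1/2$. Thus Assumption~\ref{ass:div} gives $\E_{t-1}[Z_tZ_t^\top]\succeq(\lambda_0/2)I$. Since $0\le Z_t^\top P_{t-1}Z_t\le1$, the Sherman--Morrison formula yields
\[
P_t=P_{t-1}-\frac{P_{t-1}Z_tZ_t^\top P_{t-1}}{1+Z_t^\top P_{t-1}Z_t}
\preceq P_{t-1}-\frac12P_{t-1}Z_tZ_t^\top P_{t-1}\,.
\]
Apply $\E_{t-1}$ to both sides.
\end{proof}

We use this inequality twice: we take its trace, and we evaluate it at the vector $S_{t-1}$.

\begin{lemma}\label{lem:sums}
For every $T\ge1$,
\[
\sum_{t=0}^{T-1}\E\tr(P_t^2)\le\frac{4d}{\lambda_0}
\qquad\text{and}\qquad
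\sum_{t=0}^{T-1}\E\|P_tS_t\|^2\le\frac{4\sigma^2d}{\lambda_0}\log(1+T)\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
By Lemma~\ref{lem:drift}, $\frac{\lambda_0}{4}\E\tr(P_{t-1}^2)\le\E\tr(P_{t-1})-\E\tr(P_t)$. The right side sums to at most $\tr(P_0)=d$, which proves the first bound.

For the second, let $Q_t=S_t^\top P_tS_t$ and $h_t=Z_t^\top P_tZ_t$, and substitute $S_t=S_{t-1}+Z_t\vep_{i,t}$ in $Q_t$. The quantities $S_{t-1}$, $Z_t$, and $P_t$ are determined by $(\cF_{t-1},X_t,\pi_t)$, so the cross term has mean zero. Using \eqref{eq:noise} and then Lemma~\ref{lem:drift},
\begin{align*}
\E[Q_t]&\le\E[S_{t-1}^\top P_tS_{t-1}]+\sigma^2\E[h_t]\\
&\le\E[Q_{t-1}]-\frac{\lambda_0}{4}\E\|P_{t-1}S_{t-1}\|^2+\sigma^2\E[h_t]\,.
\end{align*}
Sum over $t\le T$. As $Q_0=0$ and $Q_T\ge0$, it remains to show that $\sum_{t\le T}h_t\le d\log(1+T)$. Taking determinants in $P_tP_{t-1}^{-1}=I-P_tZ_tZ_t^\top$ gives $\det P_t/\det P_{t-1}=1-h_t\le e^{-h_t}$. Since $V_T\preceq TI$,
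\[
\sum_{t=1}^Th_t\le-\log\det P_T=\log\det(I+V_T)\le d\log(1+T)\,.\qedhere
\]
\end{proof}

Next, a deterministic observation connects these two quantities to the unregularized estimate that the algorithm uses.

\begin{lemma}\label{lem:ols}
If $\tr(P_t^2)\le4/9$, then $\|\hbeta_{i,t}-\beta_i\|\le3\|P_tS_t\|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ols}]
Every eigenvalue of $P_t$ is at most $2/3$, so $P_tV_t=I-P_t\succeq I/3$. In particular $V_t$ is invertible, and so $V_t(\hbeta_{i,t}-\beta_i)=S_t$. Hence
\[
\|P_tS_t\|=\|(I-P_t)(\hbeta_{i,t}-\beta_i)\|\ge\tfrac13\|\hbeta_{i,t}-\beta_i\|\,.\qedhere
\]
\end{proof}

Finally, the margin condition makes the regret at most quadratic in the estimation error.

\begin{lemma}\label{lem:margin}
For every $t\ge0$,
\[
\E_t[\rho_{t+1}]\le\sum_{i=1}^2\min\big\{2\bmax,\ 2C_0\|\hbeta_{i,t}-\beta_i\|^2\big\}\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
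Let $\kappa=\|\hbeta_{1,t}-\beta_1\|+\|\hbeta_{2,t}-\beta_2\|$. If arm $i$ is selected in period $t+1$ although arm $j$ is strictly better, then $X_{t+1}^\top(\hbeta_{i,t}-\hbeta_{j,t})\ge0$, and so
\[
0<X_{t+1}^\top(\beta_j-\beta_i)\le X_{t+1}^\top(\beta_j-\hbeta_{j,t})+X_{t+1}^\top(\hbeta_{i,t}-\beta_i)\le\kappa\,.
\]
Thus $\rho_{t+1}\le\kappa\,\I\{0<|X_{t+1}^\top(\beta_1-\beta_2)|\le\kappa\}$. Since $\kappa$ is $\cF_t$-measurable and $X_{t+1}$ is independent of $\cF_t$, Assumption~\ref{ass:margin} gives
\[
\E_t[\rho_{t+1}]\le C_0\kappa^2\le\sum_{i=1}^22C_0\|\hbeta_{i,t}-\beta_i\|^2\,.
\]
This is the claim unless one of the two minima equals $2\bmax$. In that case the claim follows from $\rho_{t+1}\le2\bmax$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each arm $i$, with its own $P_t$ and $S_t$,
\[
\min\big\{2\bmax,\ 2C_0\|\hbeta_{i,t}-\beta_i\|^2\big\}\le18\,C_0\|P_tS_t\|^2+\frac92\,\bmax\tr(P_t^2)\,.
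\]
Indeed, either Lemma~\ref{lem:ols} applies, or the last term is at least $2\bmax$. Take expectations, and sum over $0\le t<T$ and over both arms. By Lemmas \ref{lem:margin} and \ref{lem:sums},
\[
R_T\le2\left(18\,C_0\cdot\frac{4\sigma^2d}{\lambda_0}\log(1+T)+\frac92\,\bmax\cdot\frac{4d}{\lambda_0}\right),
\]
which is \eqref{eq:main} for $\xmax=1$.
\end{proof}

\section{Conclusions and Discussions}

The logarithmic regret of the Greedy Bandit follows from a one-step decrease of $(I+V_t)^{-1}$. The proof never shows that the Gram matrices grow linearly. It asks only that their eigenvalues pass a fixed constant, after which the OLS error is comparable to the regularized quantity $P_tS_t$. This is why no concentration inequality is needed, why two moments of the noise suffice, and why $\lambda_0^{-1}$ appears in place of $\lambda_0^{-2}$.

Our argument concerns expected regret with linear rewards. \citet{BBK} also treat other margin exponents, generalized linear rewards, problems without covariate diversity, and their Greedy-First algorithm. We have not reproved those further results, for which their tail bounds remain useful.

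\end{document}
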